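# A variance reducing cutting-plane method with $\tilde O(d+nd^{2/3})$ queries for convex finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization, over a ball in $\mathbb R^d$, of an average of $n$ Lipschitz convex losses plus a Lipschitz convex regularizer. Variance reducing (VR) methods slow down when the losses are ill-conditioned. Cutting-plane methods do not, but they make about $d$ passes over the data. We prove that a randomized algorithm reaches relative accuracy $\epsilon$ with $\tilde O(d+nd^{2/3})$ queries for the value and a subgradient of a single loss, where $\tilde O$ hides a fixed power of $\log(2d/\epsilon)$. The bound holds for all $n$ and $d$, without smoothness or strong convexity. For $n\le d^{1/3}$ and $\epsilon\le 1/d$ it is optimal up to logarithmic factors. An analogous bound holds for approximately intersecting convex sets that are given by separation oracles and contain a common ball. These results concern query complexity only: the algorithm comes from a minimax argument, and we do not bound its running time.

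**Keywords** Variance reduction (VR) · Ill-conditioned problems · Cutting-plane method · Oracle complexity · Zonoid

## 1 Introduction

Training a model by regularized empirical risk minimization amounts to solving

$$\min_{x\in\mathbb R^d,\ \|x\|\le R}\ F(x)=\frac1n\sum_{i=1}^n f_i(x)+h(x), \tag{1}$$

where the losses $f_i$ and the regularizer $h$ are convex. The cost of a method is commonly measured by its number of queries to individual losses.

VR methods such as SVRG (Johnson and Zhang 2013) and SAGA (Defazio et al. 2014a) need $O((n+\kappa)\log(1/\epsilon))$ queries when the condition number is $\kappa$. Acceleration replaces $\kappa$ by $\sqrt{n\kappa}$ (Defazio 2016; Allen-Zhu 2017). In this line of work, Liu et al. (2019) proposed Prox2-SAGA, aiming at composite problems whose losses are ill-conditioned or non-smooth. However, Woodworth and Srebro (2016) showed that in sufficiently high dimension the term $\sqrt{n\kappa}$ is unavoidable, even with proximal operators. A method that resists ill-conditioning altogether must therefore pay for the dimension.

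Cutting-plane methods make this trade. They need $O(d\log(1/\epsilon))$ subgradients of $F$, hence $O(nd\log(1/\epsilon))$ queries, and they gain nothing from the finite-sum structure. This is the best published condition-free bound for general losses that we know of (see Dong et al. 2022).

In this paper, we show that the savings of VR methods can be combined with the robustness of cutting planes. The contributions are as follows.

- For Lipschitz convex $f_i$ and $h$, problem (1) has randomized query complexity $\tilde O(d+nd^{2/3})$ for all $n$ and $d$ (Theorem 2). Thus $\tilde O(d^{2/3})$ passes suffice whenever $n\ge d^{1/3}$. At high accuracy, a sum of $d^{1/3}$ functions needs no more queries than a single function, up to logarithmic factors.
- Suppose $m$ convex subsets of the unit ball of $\mathbb R^D$ contain a common ball of radius $r$. Then $\tilde O(D+mD^{2/3})$ separation queries find a point within distance $r$ of all of them (Theorem 1).
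- The main tool is a bound, valid for every finitely supported prior, on how often a posterior distribution can move a given distance (Lemmas 3 and 4). It replaces the usual volume argument.

The logarithmic factors are large and the computation between queries is unrestricted, so we report no experiments.

## 2 Definitions and assumptions

### 2.1 Definitions

We write $\mathbb B$ for the Euclidean unit ball and $\|v\|_A=(v^TAv)^{1/2}$. A *list* of vectors $(a_j)$ is denoted by the same letter as its matrix $\sum_j a_ja_j^T$.

A *separation oracle* for $K$ accepts a query $p\in K$. It rejects any other $p$ and returns a unit vector $u$ with $\langle u,k-p\rangle\le0$ for all $k\in K$. All oracles are fixed functions of the query.

For a convex body $K$ and $\Gamma\succ0$, let

$$K[\Gamma,\beta]=\{a:\ \mathbb P(a+\xi\in K)\ge\beta\},\qquad \xi\sim\mathcal N(0,\Gamma).$$

Fix $r>0$. For a random vector $X\in\mathbb B$ with mean $z$ and covariance $\Sigma$, define

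$$Z=\{\mathbb E[\varphi(X)(X-z)]:|\varphi|\le1\}+r\mathbb B,\qquad \mathcal R(c)=z+cZ. \tag{2}$$

The symmetric convex body $Z$ is a zonoid, with support function

$$w(u)=\mathbb E|\langle u,X-z\rangle|+r\|u\|.$$

### 2.2 Assumptions

**Assumption 1** (Finite sums) The functions $f_i$ and $h$ are finite and convex on a neighborhood of $R\mathbb B$, and $G$-Lipschitz on $R\mathbb B$. The function $h$ and the numbers $G,R$ are known. A query $(i,x)$ returns $f_i(x)$ and a subgradient of $f_i$ at $x$.

**Assumption 2** (Feasibility) The closed convex sets $K_1,\dots,K_m\subset\mathbb B\subset\mathbb R^D$ are given by separation oracles. For a known $r\in(0,1)$ and an unknown $X$, we have $X+r\mathbb B\subset\bigcap_iK_i$.

We design the algorithm under Assumption 2 and reduce (1) to that setting at the end.

## 3 Related work

### 3.1 Variance reducing stochastic methods

SAGA, Point-SAGA (Defazio 2016) and Prox2-SAGA keep one gradient or gradient mapping per loss. Finito (Defazio et al. 2014b) also keeps one point per loss. Their guarantees are dimension-free but polynomial in $\kappa$ or $1/\epsilon$. For non-smooth losses with proximal oracles, the dimension-free complexity at high accuracy is $\tilde\Theta(n+\sqrt n/\epsilon)$ (Woodworth and Srebro 2016).

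### 3.2 Condition-free methods for ill-conditioned problems

A single convex function can be minimized with $O(d\log(1/\epsilon))$ queries (Nemirovski and Yudin 1983). At high accuracy, randomization does not improve this (Braun et al. 2017).

When $f_i$ depends on only $d_i$ coordinates, Dong et al. (2022) use $\tilde O(\sum_id_i)$ queries, which is again $\tilde O(nd)$ for general losses. For problems with many constraints, the sampling method of Clarkson (1995) makes $\tilde O(d)$ passes over them.

## 4 Algorithm

Let $L=\lceil C_0\log(2mD/r)\rceil$ for a large absolute constant $C_0$. We use without comment that $L$ exceeds any given constant, and that any fixed polynomial in $m,D,1/r,L$ is below $e^{L/2}$.

Let $\Lambda$ be the power of two in $[D^{1/6},2D^{1/6})$. The *scales* are $\lambda=1,2,4,\dots,\Lambda$. Let $J\le L$ be the number of scales plus one, and set

$$\rho=\frac1{L^4\sqrt D},\qquad \alpha_\lambda=8L\lambda\rho,\qquad \tau=\frac{\rho}{L^7\Lambda},\qquad \omega=\frac1{\lceil e^L\rceil}. \tag{3}$$

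The algorithm aborts after $T=\lceil4L/\tau\rceil$ epochs or $T'=\lceil L^{19}(D+mD^{2/3})\rceil$ queries. Unspecified choices follow fixed measurable rules.

### 4.1 Belief and metrics

Fix finite $\omega$-nets of $\mathbb B$ and of the unit sphere. A query $p\notin\mathbb B$ is rejected with $u=p/\|p\|$. Any other query is rounded to the first net, and the returned normal is rounded to the second. With $C_i=K_i+\omega\mathbb B$,

$$p\text{ accepted}\Rightarrow p\in C_i,\qquad p\text{ rejected}\Rightarrow\langle u,k-p\rangle\le5\omega\ \text{ for all }k\in C_i. \tag{4}$$

Call two instances equivalent if all their rounded answers agree. There are finitely many classes. From each we choose one representative, together with its point $X$. For now, the algorithm is given a prior on these representatives.

Its *belief* is the prior conditioned on the answers received and on the absence so far of the exceptional events of Section 4.3. It aborts if no instance remains. The objects $z,\Sigma,w,Z,\mathcal R(c)$ always refer to the current belief.

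Two lists $A$ and $N$ each start with the coordinate vectors divided by $2$. Initially, and after every change of belief, we apply the following rules until neither applies.

- If $\|u\|_{A^{-1}}>w(u)$ for some $u$, append $u/w(u)$ to $A$.
- If $\|u\|_{N^{-1}}>\|u\|_{\Sigma+r^2I}$ for some $u$, append $u/\|u\|_{\Sigma+r^2I}$ to $N$.

Each new vector has norm at most $1/r$ and at least doubles the determinant. After $k$ additions, $2^k\le(1+4k/r^2)^D$. Hence each list always has at most $DL$ vectors. Whenever the algorithm proceeds,

$$\{v:\|v\|_A\le1\}\subset Z,\qquad N^{-1}\preceq\Sigma+r^2I. \tag{5}$$

Put $M_\lambda=N+A/\lambda^2$ and $E_\lambda=\{v:\|v\|_{M_\lambda}\le\lambda\}$. All these matrices increase with time.

### 4.2 Tests, epochs and phases

For each $i$ and $\lambda$ we keep an *anchor* $y_{i,\lambda}$ with a weight $s_\lambda\in[1,3]$. A *test of $q$ for $i$* sends to oracle $i$ a batch of $L^2$ independent samples from each of the following $J$ laws:

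$$q+2J\rho\,\xi,\qquad \xi\sim\mathcal N(0,N^{-1}), \tag{6}$$

$$\frac{y_{i,\lambda}+2\alpha_\lambda q+\rho\,\xi}{s_\lambda+2\alpha_\lambda},\qquad \xi\sim\mathcal N(0,M_\lambda^{-1}),\quad\text{for each scale }\lambda. \tag{7}$$

The test *passes* if every query is accepted. The belief is updated after the whole test.

Epochs are grouped into $\lambda$-*windows*, defined in Algorithm 2. Let $\nu_{i,\lambda}$ count the corrections with label $\lambda$ made for $i$ in step 3(c) below during the current $\lambda$-window. Set

$$\tau_i=\tau\Big/\Big(1+\sum_\lambda\frac\lambda\Lambda\,\nu_{i,\lambda}\Big). \tag{8}$$

We also keep a list $A'$, initially empty, and a matrix $S$, initially zero. Write

$$Q=N/\Lambda^2+A/\Lambda^4+A',\qquad P=Q+S.$$

**Algorithm 1** One epoch with target weight $\bar W\le\tau$

1. While some $u$ has $\|u\|_{Q^{-1}}>2\max\{w(u),\|u\|_{P^{-1}}\}$, divide $u$ by this maximum and append it to $A'$. Then freeze $o=z$ and $P_0=P$. A *proposal* is a point $p$ of the current $\mathcal R(1/32)$ with $\|p-o\|_{P_0}\le1$. If a proposal is needed and none exists, the epoch is *interrupted*: go to step 4.
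2. For each $i$, test proposals for $i$ until one, called $q_i^0$, passes. Set $q_i=q_i^0$ and $\tilde q_i=o$. Set $\bar p=o$.
3. For rounds $t=1,\dots,L/\omega$:
   - (a) Take a proposal $p$ and set $\bar p\leftarrow(1-\omega)\bar p+\omega p$. Freeze the sets $E_\lambda$ for this round.
   - (b) Let $\gamma_i=\min\{1,\tau_i/\bar W\}$. Select at most one index, choosing $i$ with probability $\omega/\gamma_i$. If none is selected, end the round.
   - (c) Test $p$ for the selected $i$, and put $q=p$ if it passes. Otherwise repeat the following until a test passes: find the least $\lambda$ for which $p+E_\lambda$ meets the current $\mathcal R(1/16)$, and test a point $q$ of the intersection. If there is no such $\lambda$, stop with $q=q_i^0$ and $\lambda=\Lambda$. When $p$ fails its test, call $p-q$ a *correction*, labelled by the final $\lambda$.
   - (d) Set $q_i\leftarrow(1-\gamma_i)q_i+\gamma_iq$ and $\tilde q_i\leftarrow(1-\gamma_i)\tilde q_i+\gamma_ip$.
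4. If step 2 was not finished, the *weight* of the epoch is $W=0$. Otherwise it is $W=W_t:=\bar W(1-\omega)^{L/\omega-t}$, where $t$ rounds were performed. With $V=\omega\sum(p-o)(p-o)^T$, summed over these rounds, set $S\leftarrow S+L^{-6}P_0VP_0$.

The probabilities in step 3(b) sum to at most $m\omega(1+T')\le1/2$.

The vector $W(\tilde q_i-q_i)$ is a nonnegative combination of corrections and of the opening difference $o-q_i^0$. We give the latter the label $\Lambda$, without counting it in $\nu_{i,\Lambda}$. Collecting terms by label gives

$$W(\tilde q_i-q_i)=\sum_\lambda b_{i,\lambda}. \tag{9}$$

Sums over epochs use the values at the end of each epoch.

**Algorithm 2** VR cutting-plane method

1. For each $i$, test $q=z$, using only (6), until a test passes. Call the passing point $a_i$. Set $\bar W=\tau$.
2. Perform $L$ *phases*, each as follows.
   - (a) Set $y_{i,\lambda}=a_i$ and $s_\lambda=1$, and open a window for each scale.
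   - (b) Run epochs until their weights sum to at least $1$. After an interrupted epoch, halve $\bar W$. After any other epoch, replace $\bar W$ by $\min\{2\bar W,\tau\}$.
   - (c) During (b), a $\lambda$-window closes as soon as its epochs have total weight at least $\alpha_\lambda$, or the phase ends. With sums over that window, set
     $$y_{i,\lambda}\leftarrow y_{i,\lambda}+\sum Wq_i+J\sum b_{i,\lambda},\qquad s_\lambda\leftarrow s_\lambda+\sum W. \tag{10}$$
     If the phase continues, open a new $\lambda$-window.
   - (d) With sums over the phase, set
     $$a_i\leftarrow\Big(a_i+\sum W\bar p\Big)\Big/\Big(1+\sum W\Big). \tag{11}$$
3. Output the net point nearest to $a_1$.

### 4.3 Exceptional events

Each of the following events is determined by the instance and the history.

- **(E1)** $\sum_j\langle v_j,X-z_j\rangle^2>100DL$. Here $v_j$ are the vectors of $N$, and $z_j$ is the mean when $v_j$ was appended.
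- **(E2)** A batch is accepted although its law gives $C_i$ probability less than $0.9$.
- **(E3)** A sample in (6) has $\xi\notin L^2\sqrt D\,Z$. Or a sample in (7) has $y_{i,\lambda}+\rho\xi$ at $\|\cdot\|_{M_\lambda}$-distance more than $L\rho$ from $s_\lambda C_i$.
- **(E4)** The coefficients of the opening differences in (9), summed over all $i$ and all finished epochs, exceed $\tau$.
- **(E5)** Just before (11), some $i$ has $a_i+J\mu_i\notin C_i$. Here $\mu_i=\sum W(\bar p-\tilde q_i)$, summed over the phase.

Since the belief excludes (E1), it is supported on

$$\|X-z\|_N\le20\sqrt{DL}. \tag{12}$$

## 5 Connection with other methods

This section explains the design and its origins. The proofs do not depend on it.

### 5.1 Connection with cutting-plane methods

The center-of-gravity method queries the mean of a uniform distribution. We query near the mean of an arbitrary posterior, which gives a form of shallow cut (Grötschel et al. 1988). The regions (2) are relatives of the zonoid regions of Koshevoy and Mosler (1997).

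Passing from priors to the worst case is the principle of Yao (1977). Combining it with information bounds follows work on bandits (Russo and Van Roy 2016; Bubeck and Eldan 2016). Lemma 3 was suggested by the entropy estimates of Bourgain et al. (1989).

### 5.2 Relation to SAGA and Prox2-SAGA

As in these methods, one random entry of a table is refreshed at a time. Here $q_i$ is a point certified to lie in $C_i$, and we need the entries to agree on average.

Their difference from the common point $\bar p$ has two parts. The part $\bar p-\tilde q_i$ is an unbiased sampling error, absorbed by the Gaussian margin that (6) certifies. The part $\tilde q_i-q_i$ is a bias caused by rejections. The anchors absorb it, and (7) renews their margin.

### 5.3 Relation to ball acceleration

Gaussian smoothing and acceleration give parallel depth $\tilde O(d^{1/3}\epsilon^{-2/3})$ (Bubeck et al. 2019), which equals $\tilde O(d^{2/3})$ at the single accuracy $\epsilon=d^{-1/2}$. A similar balance fixes our exponent. Up to logarithmic factors, there are $D/\Lambda^2$ interruptions, while absorbing the sampling error requires $\Lambda\sqrt D$ epochs. These agree at $\Lambda=D^{1/6}$.

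## 6 Theory

### 6.1 Preliminaries

We use three facts about a Gaussian measure $\mathsf g$ (Ehrhard 1983; Bogachev 1998). With $\Phi$ the normal distribution function, both $\log\mathsf g$ and $\Phi^{-1}\circ\mathsf g$ are concave under Minkowski combinations of convex sets. For the standard measure, the $x$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-x^2/2}$.**Proposition 1** (Gaussian margins) *Let $K$ be a convex body and $\beta\ge1/2$.*

1. *For $s,s'>0$, $\theta\in[0,1]$ and $s''=\theta s+(1-\theta)s'$,*
$$\theta(sK)[\Gamma,\beta]+(1-\theta)(s'K)[\Gamma,\beta]\subset(s''K)[\Gamma,\beta].$$
2. *If $0\prec\Gamma'\preceq\Gamma$, then $K[\Gamma,\beta]\subset K[\Gamma',\beta]\subset K$.*
3. *$K[\Gamma,0.9]+\Gamma^{1/2}\mathbb B\subset K[\Gamma,1/2]$.*
4. *If $a\in K[\Gamma,1/2]$ and $\xi\sim\mathcal N(0,\Gamma)$, the $\|\cdot\|_{\Gamma^{-1}}$-distance from $a+\xi$ to $K$ exceeds $x$ with probability at most $e^{-x^2/2}$.*

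*Proof* Part 1 is log-concavity, and part 4 is the neighborhood bound. Part 3 holds because a unit shift changes a standard Gaussian by $2\Phi(1/2)-1<0.4$ in total variation.

For part 2, split $\xi=\xi'+\xi''$ into independent Gaussians with covariances $\Gamma'$ and $\Gamma-\Gamma'$. The function $g(x)=\Phi^{-1}(\mathbb P(x+\xi'\in K))$ is concave. If $a\in K[\Gamma,\beta]$ and $b$ is a supergradient of $g$ at $a$, then

$$\beta\le\mathbb E\,\Phi\big(g(a)+\langle b,\xi''\rangle\big)=\Phi\Big(g(a)\big/\sqrt{1+b^T(\Gamma-\Gamma')b}\Big).$$

Since $\beta\ge1/2$, this gives $g(a)\ge\Phi^{-1}(\beta)$. The last inclusion follows by strictly separating a point outside $K$ from $K$. □

The next statement is a special case of the matrix Freedman inequality (Tropp 2011).

**Proposition 2** *Let $0\preceq Y_t\preceq bI$ be adapted $D\times D$ matrices with $\sum_t\mathbb E_{t-1}Y_t\preceq cI$ and $c\ge3L^2b$. Then $\sum_tY_t\preceq2cI$, except with probability $De^{-L^2}$.*

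**Lemma 1** (Sampling errors) *Let $0\in C[I,0.9]$. Let $\chi_t\in\{0,1\}$ be a finite adapted sequence with conditional means $\beta_t\le1/2$. Let $g_t$ be predictable vectors with $\|g_t\|\le L^{-4}$ and $\sum_t\beta_tg_tg_t^T\preceq L^{-4}I$. Then $\mu=\sum_t(\chi_t-\beta_t)g_t$ lies in $C$, except with probability $e^{-L^2/3}$.*

*Proof* Consider an independent pair consisting of a Bernoulli variable $\chi'_t$ with mean $2\beta_t$ and a standard normal variable $\zeta_t$. The event $\{\chi'_t=1,\zeta_t>0\}$ has probability $\beta_t$. Given the original process, draw these pairs independently, each conditioned on the indicator of that event being $\chi_t$. Given the enlarged past, each pair has its unconditioned law.

Put $c_t=(1-\beta_t)/\mathbb E|\zeta_t|$, so $c_t^2\le2$. Given the original process, $c_t\chi'_t\zeta_t$ has mean $\chi_t-\beta_t$. Thus $\mu$ is a conditional expectation of $\mu'=\sum_tc_t\chi'_t\zeta_tg_t$.

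Reveal $\chi'_t$ before $\zeta_t$. The increments of $\mu'$ are then conditionally Gaussian. By Proposition 2, their covariances sum to at most $8L^{-4}I$, except with probability $De^{-L^2}$. Stop before this bound would be exceeded, and add a last Gaussian increment with the remaining covariance. The result has law $\mathcal N(0,8L^{-4}I)$, as its characteristic function shows. This completion is a device of Maurey (see Eldan and Lehec 2014).

By Proposition 1, $\mathbb B\subset C$, so the gauge $\phi$ of $C$ is $1$-Lipschitz. Also $\mathbb E\|\mu'\|^2\le D$. For standard Gaussian $\xi$, Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E(\phi(\mu)-\tfrac12)_+\le\mathbb E\big(\sqrt8L^{-2}\phi(\xi)-\tfrac12\big)_++De^{-L^2/2}.$$

The first term on the right is at most $e^{-L^2}$ by Proposition 1(4). Markov's inequality finishes the proof. □

**Lemma 2** (Gaussians lie in the zonoid) *Under (5) and (12), $\xi\sim\mathcal N(0,N^{-1})$ lies in $L^2\sqrt D\,Z$, except with probability $e^{-L^2/3}$.*

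*Proof* Write $\xi=(\Sigma+r^2I)\vartheta$. By (5), the covariance of $\vartheta$ is at most $(\Sigma+r^2I)^{-1}$, which is at most both $N$ and $r^{-2}I$. Hence $r^2\vartheta\in(\sqrt D+L)r\mathbb B$, except with probability $e^{-L^2/2}$.

Next, $\Sigma\vartheta=\mathbb E_X[\langle X-z,\vartheta\rangle(X-z)]$. For fixed $X$, the scalar factor has standard deviation at most $20\sqrt{DL}$. Clip it at $L$ times this bound. The clipped expression lies in $20L\sqrt{DL}\,Z$. The remainder has expected norm at most $40\sqrt{DL}\,e^{-L^2/2}$, so it lies in $r\mathbb B$ except with probability $e^{L-L^2/2}$. Adding the three terms proves the claim. □

Now let $X\in\mathbb B$ have finite support, and let $\pi_t$ be its conditional law along a filtration with finitely many steps. A subscript $t$ refers to $\pi_t$. For an affine function $\ell$, put $H_t(\ell)=\mathbb E_t[\ell(X)_+]$.

Consider an adapted, growing list $Q_t\succ0$. A vector $a$ appended at time $t$ has *cost*

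$$\min\big\{\mathbb E_t|\langle a,X-z_t\rangle|,\ \mathbb E_t\langle a,X-z_t\rangle^2\big\}.$$

We say that a *shift* occurs from time $s$ to time $t$ if some affine $\ell$ with linear part $u\ne0$ satisfies

$$300\,|H_s(\ell)-H_t(\ell)|\ge H_s(\ell)+H_t(\ell)+\|u\|_{Q_s^{-1}}. \tag{13}$$

**Lemma 3** (Number of shifts) *Suppose the list always has at most $e^L$ vectors, satisfies $Q_t\preceq e^LI$, and has total cost at most $B$, where $B\ge1$. Let $s_1\le t_1\le s_2\le t_2\le\cdots$ be stopping times. The expected number of $k$ with a shift from $s_k$ to $t_k$ is $O(L^4B)$.*

*Proof* For $\sigma>0$, consider the auxiliary observations $Y_j=\langle a_j,X\rangle+\sigma\zeta_j$ with independent standard normal $\zeta_j$. The algorithm never sees them. We use the $O(L)$ values $\sigma=2^j\sigma_0\le2e^L$, where $j\ge0$ and $\sigma_0=1/(2400(L+1))$.

*Information supplied.* Let $I_t$ be the mutual information, under $\pi_t$, between $X$ and the observations in the current list. Appending $a$ raises it by at most $I(U;U+\zeta)$, where $U=\langle a,X-z_t\rangle/\sigma$. This is at most $\mathbb EU^2/2$.

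For a second bound, mix the standard normal law with the Laplace density $e^{-|y|}/2$, giving the latter weight $e^{-3L}$. The relative entropy of $\mathcal N(U,1)$ with respect to this mixture is at most

$$\min\{U^2/2+2e^{-3L},\ 3L+|U|+1\}\le L|U|+2e^{-3L}.$$

So $I(U;U+\zeta)\le L\,\mathbb E|U|+2e^{-3L}$. Using the better bound for each vector, all increases of $I_t$ sum to $O(LB/\sigma)$.

*Information consumed.* Let $\mathcal K_\sigma(s,t)$ be the relative entropy of the law under $\pi_t$, with respect to the law under $\pi_s$, of the observations listed at time $s$. By the chain rule, replacing $\pi_t$ by $\pi_{t+1}$ lowers $I_t$ by $\mathbb E_t\mathcal K_\sigma(t,t+1)$ in expectation.

For a fixed list, expected relative entropies add over consecutive steps, since they are expected decreases of differential entropy. Enlarging the list can only increase each term. Optional stopping and $I_t\ge0$ therefore give

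$$\mathbb E\sum_k\sum_\sigma\sigma\mathcal K_\sigma(s_k,t_k)\le\mathbb E\sum_t\sum_\sigma\sigma\mathcal K_\sigma(t,t+1)=O(L^2B). \tag{14}$$

*Information in one shift.* Normalize (13) so that $\|u\|_{Q_s^{-1}}=1$, and put $\Delta=|H_s(\ell)-H_t(\ell)|\ge1/300$. Then $u=\sum_jc_ja_j$ with $\sum_jc_j^2=1$. Hence a variable of the form $\ell(X)+\sigma\zeta$ is a function of the observations. Moreover, $H_s(\ell)\le300\Delta\le600\|u\|$, so $\ell\le602\|u\|\le e^L$ on $\mathbb B$.

Let $\psi_\sigma(x)=\mathbb E(x+\sigma\zeta-L\sigma)_+$. At the smallest $\sigma$, this differs from $x_+$ by at most $1/2400$. At the largest $\sigma$, it is at most $e^{-L}$ for $x\le e^L$. Telescoping gives

$$\sum_\sigma\Delta_\sigma\ge\Delta/2,\qquad \Delta_\sigma=\big|(\mathbb E_s-\mathbb E_t)(\psi_\sigma-\psi_{2\sigma})(\ell(X))\big|. \tag{15}$$

We have $(\psi_\sigma-\psi_{2\sigma})(x)=\mathbb E\varphi_\sigma(x+\sigma\zeta)$, where

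$$\varphi_\sigma(y)=(y-L\sigma)_+-\mathbb E(y+\sqrt3\sigma\zeta-2L\sigma)_+.$$

Its absolute value is at most $(L+2)\sigma$ everywhere, and at most $\sigma e^{-L^2/6}$ for $y\le L\sigma$. Under $\pi_s$,

$$\mathbb P(\ell(X)+\sigma\zeta>L\sigma)\le\frac{2H_s(\ell)}{L\sigma}+e^{-L^2/8}.$$

Thus $\varphi_\sigma(\ell(X)+\sigma\zeta)$ has second moment $O(L\sigma(H_s(\ell)+1))$ under $\pi_s$. The same holds with $t$ in place of $s$.

For probability densities $p,p'$, Cauchy–Schwarz gives

$$\Big(\int\varphi\,(p-p')\Big)^2\le2\int\varphi^2(p+p')\cdot\int(\sqrt p-\sqrt{p'})^2,$$

and the last integral is at most the relative entropy. With (13), this yields $\Delta_\sigma^2\le O(L\Delta)\,\sigma\mathcal K_\sigma(s,t)$. By (15) and Cauchy–Schwarz,

$$\sum_\sigma\sigma\mathcal K_\sigma(s,t)=\Omega(\Delta/L^2)=\Omega(L^{-2}).$$

Comparison with (14) proves the lemma. □

**Lemma 4** (Two causes of a shift) *Each of the following implies a shift from $s$ to $t$.*

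1. *Some $u\ne0$ has $\|u\|_{Q_s^{-1}}\le w_s(u)$, and $\langle u,X-z_s\rangle+r\|u\|\le w_s(u)/4$ on the support of $\pi_t$.*
2. *For $c\in\{0,1/32\}$, we have $\mathcal R_s(c)\not\subset\mathcal R_t(c+1/32)+E$. Here $E$ is a centered ellipsoid whose support function $e$ satisfies $\|u\|_{Q_s^{-1}}\le2\max\{w_s(u),e(u)\}$ for all $u$.*

*Proof* For part 1, let $\ell(x)=\langle u,x-z_s\rangle+r\|u\|-w_s(u)/4$, so that $H_t(\ell)=0$. Put $a=\mathbb E_s|\langle u,X-z_s\rangle|$. Jensen's inequality gives $H_s(\ell)\ge(3r\|u\|-a)/4$. Also $H_s(\ell)\ge a/2-a/4$. Averaging these with weights $1/3$ and $2/3$ gives $H_s(\ell)\ge w_s(u)/12$, which implies (13).

For part 2, separation gives a vector $u$ with

$$\langle u,z_s-z_t\rangle+c\,w_s(u)>(c+1/32)\,w_t(u)+e(u).$$

Let $\ell(x)=\langle u,x-z_t\rangle$ and $\Delta=\max_\pm|H_s(\pm\ell)-H_t(\pm\ell)|$. Then $|\langle u,z_s-z_t\rangle|\le2\Delta$ and $w_s(u)\le w_t(u)+4\Delta$. Consequently $3\Delta\ge w_t(u)/32+e(u)$.

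It follows that $w_t(u)\le96\Delta$ and $\|u\|_{Q_s^{-1}}\le200\Delta$. For the maximizing sign, $H_s+H_t\le w_t(u)+\Delta\le97\Delta$. This gives (13). □

### 6.2 Main results

Draw the instance from the prior. Let the filtration record the algorithm's coins, the answers, and whether an exceptional event has occurred. In the analysis, we stop the run at the first exceptional event. Until then, the belief is the true conditional law.

**Lemma 5** (Invariants) *Until an exceptional event occurs, the following hold. At the beginning and end of every phase,*

$$a_i\in C_i[\rho^2N^{-1},0.9]. \tag{16}$$

*At the beginning of every $\lambda$-window, with $\Gamma=\rho^2M_\lambda^{-1}$,*

$$y_{i,\lambda}+\tfrac12\Gamma^{1/2}\mathbb B\subset(s_\lambda C_i)[\Gamma,1/2]. \tag{17}$$

*Proof* By Proposition 1(2), both statements remain true when the matrices increase. Initially, (16) follows from the absence of (E2). By Proposition 1(2,3), it implies (17) for the first window of a phase.

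*One window.* Fix $i$ and $\lambda$. Let $y,s,\Gamma$ and $M_\lambda$ refer to the beginning of the window, and let $\Gamma'$ be the value of $\Gamma$ at its end.

A correction with label $\lambda$ has $M_\lambda$-norm at most $2\lambda$. This includes the case $q=q_i^0$, because all proposals lie in $o+E_\Lambda$, with $E_\Lambda$ taken at the start of the epoch. Its coefficient in (9) is at most $\bar W\gamma_i\le\tau_i$. By (8) and the absence of (E4),

$$\Big\|\sum b_{i,\lambda}\Big\|_{M_\lambda}\le\tau\Lambda+\sum_{\nu=0}^{T'}\frac{2\lambda\tau}{1+\nu\lambda/\Lambda}\le2L\tau\Lambda.$$

So $b=J\sum b_{i,\lambda}$ satisfies $\|b\|_{\Gamma^{-1}}\le2L^{-5}\le1/8$.

Let $W_*<\alpha_\lambda+\tau$ be the weight of the window, and put $\bar q=\sum Wq_i/W_*$. This is a convex combination of points that passed a test in the window. Hence

$$y+2\alpha_\lambda\bar q\in((s+2\alpha_\lambda)C_i)[\Gamma',0.9].$$

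With $\theta=W_*/(2\alpha_\lambda)\le3/4$, the new anchor (10) is

$$y'=(1-\theta)\Big(y+\frac b{1-\theta}\Big)+\theta\,(y+2\alpha_\lambda\bar q).$$

By (17), the first bracket lies in $(sC_i)[\Gamma',1/2]$. Proposition 1(1,3) now gives

$$y'+\theta\,\Gamma'^{1/2}\mathbb B\subset((s+W_*)C_i)[\Gamma',1/2].$$

If the phase continues, then $\theta\ge1/2$, and (17) is restored. In every case, $y'\in(s+W_*)C_i$.

*One phase.* Now let $W_*\ge1$ and $\bar q$ refer to the whole phase. By (9) and (10), its $J-1$ final anchors satisfy

$$J\Big(a_i+\sum W\bar p\Big)=\sum_\lambda y_{i,\lambda}+(a_i+J\mu_i)+W_*\bar q.$$

Each anchor lies in $(1+W_*)C_i$, and $a_i+J\mu_i\in C_i$ by the absence of (E5). The new point (11) is therefore $(1-\theta)k+\theta\bar q$, where $k\in C_i$ and

$$\theta=\frac{W_*}{J(1+W_*)}\ge\frac1{2J}.$$

The tests (6) give $\bar q\in C_i[(2J\rho)^2N^{-1},0.9]$. By convexity, the new point lies in $C_i[(2J\theta\rho)^2N^{-1},0.9]$, which implies (16). □

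**Lemma 6** (Exceptional events) *An exceptional event occurs with probability at most $0.05$.*

*Proof* The final sum in (E1) has expectation at most $DL$, so (E1) has probability at most $0.01$.

A batch causes (E2) with probability at most $0.9^{L^2}$. A sample causes (E3) with probability at most $e^{-L^2/3}$, by Lemma 2, (17) and Proposition 1(4). There are at most $T'$ queries, so these two events have total probability at most $0.01$.

Fix $i$, and let $\chi_t$ indicate its selection in round $t$. The coefficient of its opening difference is $W_t\prod_{j\le t}(1-\chi_j\gamma_{i,j})$. This is a nonnegative martingale starting from $W_0\le e^{-L}\tau$. Hence (E4) has probability at most $mTe^{-L}\le0.01$.

For (E5), condition on the instance and on the history at the start of a phase. Use coordinates in which $N=I$ at that time. The updates of $\bar p$ and $\tilde q_i$, together with $(1-\omega)W_t=W_{t-1}$, give

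$$\mu_i=\sum_t(\chi_t-\beta_t)g_t,\qquad \beta_t=\frac\omega{\gamma_{i,t}},\qquad g_t=\gamma_{i,t}W_t(\tilde q_{i,t-1}-p_t). \tag{18}$$

The sum is over all rounds of the phase. Put $v_t=p_t-o$. Since $P_0\succeq I/\Lambda^2$, we have $\|v_t\|\le\Lambda$ and $\|g_t\|\le2\tau\Lambda$.

In each epoch, $\operatorname{tr}(P_0V)\le L$, and hence

$$(P_0+L^{-6}P_0VP_0)^{-1}\preceq P_0^{-1}-\tfrac12L^{-6}V.$$

The next epoch's $P_0^{-1}$ is at most the left side. Telescoping over the phase yields

$$\sum_t\omega v_tv_t^T\preceq2L^6\Lambda^2I.$$

By Proposition 2, $\sum_t\chi_t\gamma_{i,t}v_tv_t^T\preceq4L^6\Lambda^2I$, except with probability $De^{-L^2}$.

The vector $\tilde v_t=\tilde q_{i,t-1}-o$ is a convex combination of $0$ and earlier $v_j$ of the same epoch. The coefficient of $v_j$ is at most $\chi_j\gamma_{i,j}$. Since an epoch has at most $L/\omega$ rounds, outside the same event we have

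$$\sum_t\beta_tg_tg_t^T\preceq2\tau^2\sum_t\omega\big(v_tv_t^T+\tilde v_t\tilde v_t^T\big)\preceq12L^7\tau^2\Lambda^2I.$$

Stop the sum (18) before this bound would fail. By (3), the vectors $Jg_t/\rho$ then satisfy the hypotheses of Lemma 1. By (16), so does $C=(C_i-a_i)/\rho$. A union bound over $m$ sets and $L$ phases bounds the probability of (E5) by $0.01$. □

**Lemma 7** (Cost) *The stopped run has $O(T/L)$ interrupted epochs and makes $O(L^{18}(D+mD^{2/3}))$ queries in expectation.*

*Proof* *Failed tests.* Every tested point $q$ lies in $\mathcal R(1/16)$. Suppose a query is rejected with normal $u$, and consider any instance remaining in the new belief. In terms of the old belief, we claim that some $q'\in\mathcal R(1/8)$ satisfies

$$\langle u,k'-q'\rangle\le r/8\qquad\text{for all }k'\in C_i. \tag{19}$$

For (6), take the query itself and use (4) and the absence of (E3).

For (7), write $y_{i,\lambda}+\rho\xi=s_\lambda k+e$ with $k\in C_i$ and $\|e\|_{M_\lambda}\le L\rho$. Put $q'=q+e/(2\alpha_\lambda)$. Then

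$$\|q'-q\|_A\le\lambda L\rho/(2\alpha_\lambda)=1/16,$$

so $q'\in\mathcal R(1/8)$ by (5). The query equals $(s_\lambda k+2\alpha_\lambda q')/(s_\lambda+2\alpha_\lambda)$. Applying (4) to both $k$ and $k'$ bounds the left side of (19) by $5\omega(1+s_\lambda/(2\alpha_\lambda))\le r/8$. This proves the claim.

Taking $k'=X+ru$ gives $\langle u,X-z\rangle+r\le w(u)/4$. By Lemma 4(1), the failed test is a shift for the list $A$, whose cost is at most $DL$. Lemma 3 bounds the expected number of failed tests by $O(L^5D)$.

*Corrections.* Let $\nu_\lambda$ be the total number of corrections with label $\lambda$. Every correction follows a failed test.

For $\lambda\ge2$, there is also a first time in the round at which $p\notin\mathcal R(1/16)+E_{\lambda/2}$. By Lemma 4(2), a shift occurs from the start of the round to that time, for the list

$$N/(\lambda/2)^2+A/(\lambda/2)^4.$$

This list costs $O(DL/\lambda^2)$: use second moments for the vectors from $N$, and first moments for those from $A$. Thus, for every scale,

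$$\mathbb E\nu_\lambda=O(L^5D/\lambda^2). \tag{20}$$

*Interruptions.* The potential $\log\det P-\log\det Q$ is nonnegative and starts at zero. It does not increase when a vector is appended to $Q$. Each addition to $A'$ lowers it by at least $\log(5/2)$, and each update of $S$ raises it by at most $L^{-5}$. So $A'$ has at most $2L^{-5}T$ vectors, each of cost at most one.

By step 1 of Algorithm 1 and Lemma 4(2), every interrupted epoch contains a shift for $Q$. Since $T\ge4L^{12}D^{2/3}$, the expected number of interruptions is

$$O\big(L^4(DL/\Lambda^2+L^{-5}T)\big)=O(T/L).$$

*Selections.* An interruption lowers $\bar W$ by $\bar W/2$. Any other epoch has $W=\bar W$ and raises $\bar W$ by at most $W$. So in a window of weight $W_*$, the target weights sum to at most $3W_*+2\tau\le6\alpha_\lambda$.

By (8), $1/\gamma_i\le1+(\bar W/\tau)\sum_\lambda\lambda\nu_{i,\lambda}/\Lambda$. Summing the selection probabilities and using (3) and (20), the expected number of selections is at most

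$$mLT+L\sum_\lambda\frac{6\alpha_\lambda\lambda}{\tau\Lambda}\,\mathbb E\nu_\lambda=O(L^{13}mD^{2/3}+L^{15}D).$$

Each selection produces at most one passing test. There are at most $m(T+1)$ other passing tests, and each test uses at most $L^3$ queries. □

**Theorem 1** (Feasibility) *Under Assumption 2, there is a randomized algorithm that makes*

$$O\big((D+mD^{2/3})\log^{19}(2mD/r)\big)$$

*separation queries and, with probability at least $2/3$, returns a point within distance $r$ of every $K_i$.*

*Proof* Fix a prior. Over all phases, at most $L(1/\tau+1)$ epochs are completed with $\bar W=\tau$. The number completed with $\bar W<\tau$ is at most the number of interruptions. So the limit on epochs is not reached unless more than $T/4$ epochs are interrupted.

By Lemma 7 and Markov's inequality, the stopped run reaches one of its two limits with probability $O(1/L)$. With Lemma 6, all phases finish without an exceptional event with probability at least $2/3$.

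In that case $a_i\in C_i$ by Lemma 5. Each update (11) at least halves every difference $a_i-a_j$. The output is therefore within $O(2^{-L})$ of every $K_i$.

Moving a point of $K_i$ a fraction $\omega/r$ of the way to $X$ gives the center of an $\omega$-ball inside $K_i$. This ball contains a net point. Hence, for each $i$, the output is within distance $r$ of a net point accepted by oracle $i$. That property depends only on the equivalence class, and it implies success for every instance in the class.

There are finitely many classes, and finitely many deterministic strategies with at most $T'$ rounded queries and an output in the net. Fixing the coins shows that, for every prior, some such strategy succeeds with probability at least $2/3$. By von Neumann's minimax theorem, one distribution over strategies succeeds with probability at least $2/3$ on every class. □

**Theorem 2** (Finite sums) *Under Assumption 1, for all $n,d\ge1$ and $\epsilon\in(0,1/2]$, there is a randomized algorithm that makes*

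$$O\big((d+nd^{2/3})\log^{21}(2d/\epsilon)\big)$$

*queries and, with probability at least $2/3$, returns $x\in R\mathbb B$ with $F(x)-\min_{R\mathbb B}F\le\epsilon GR$.*

*Proof* Scale so that $G=R=1$. Split the losses into $\min\{n,d\}$ groups of size at most $\lceil n/d\rceil$. Together with $h$, this writes $F=F_1+\dots+F_k$, where $k=\min\{n,d\}+1$ and each $F_j$ is convex and $1$-Lipschitz. After one pass we may assume $F_j(0)=0$. The minimum $F^*=F(x^*)$ then lies in $[-2,0]$.

Let $D=d+k$ and $\Omega=\mathbb B\times[-2,2]^k$. For $c\in[-2,0]$, define

$$K_0=\Big\{(x,t)\in\Omega:\sum_jt_j\le c\Big\},\qquad K_j=\{(x,t)\in\Omega:F_j(x)\le t_j\}.$$

A separation query costs at most $\lceil n/d\rceil$ queries to losses.

Put $\delta=\epsilon/(16k)$. If $c\ge F^*+\epsilon/4$, all these sets contain the $\delta$-ball centered at

$$x=(1-\delta)x^*,\qquad t_j=F_j(x)+2\delta.$$

After division by $2\sqrt D$, Assumption 2 holds with $m=k+1$ and $r=\delta/(2\sqrt D)$. With probability at least $2/3$, Theorem 1 then gives a point within $\delta$ of each unscaled set. Projecting its first component onto $\mathbb B$ gives $x'$ with

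$$F(x')\le c+3k\delta\le c+\epsilon/4. \tag{21}$$

One pass checks whether $F(x')\le c+\epsilon/4$. Bisect on $c$, starting from $[c_-,c_+]=[-2,0]$. At each midpoint make $O(\log(1/\epsilon))$ independent runs, each cut off at its query bound. Lower $c_+$ if some run passes the check, and raise $c_-$ otherwise.

We always hold a point of value at most $c_++\epsilon/4$. With probability at least $2/3$, also $c_-\le F^*+\epsilon/4$ throughout. Stopping when $c_+-c_-\le\epsilon/2$ gives the required accuracy.

There are $O(\log^2(1/\epsilon))$ runs, and

$$\lceil n/d\rceil\big(D+(k+1)D^{2/3}\big)=O(d+nd^{2/3}).\qquad\square$$

**Remark 1** For $\epsilon\le1/d$, randomized minimization of one Lipschitz convex function needs $\Omega(d\log(1/\epsilon))$ queries (Braun et al. 2017). Taking all losses equal shows that Theorem 2 is optimal up to logarithmic factors when $n\le d^{1/3}$. We do not claim optimality for larger $n$.

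**Remark 2** For smooth and strongly convex losses, Theorem 2 applies on any known ball that contains the solution and on which Assumption 1 holds. Up to logarithmic factors, its query bound is smaller than the accelerated bound $n+\sqrt{n\kappa}$ once $\kappa\gg nd^{4/3}+d^2/n$.

## 7 Conclusion

We have shown that the finite-sum structure saves a polynomial factor in queries even when no condition number is available. For Lipschitz convex losses and regularizers on a ball, $\tilde O(d+nd^{2/3})$ queries suffice for all $n$ and $d$. Our argument does not give an efficient implementation, and it does not determine the optimal bound for $n>d^{1/3}$.
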